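# Never Straight: The Condition Number $e^{4\pi}$ Is the Sharp Threshold for Any Number of Rectification Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectified flow (RF) tries to straighten its trajectories by repeatedly training on its own input–output pairs. For a Gaussian source and a smooth, strongly log-concave target, two rounds are known to give an exactly straight flow when the condition number is below $e^{4\pi}$. Above this value two rounds can fail, and the effect of further rounds was left open.

We show that further rounds do not raise the threshold. In every dimension $d\ge3$ and for every $\kappa>e^{4\pi}$, we construct a single smooth target with condition number at most $\kappa$ for which no finite number of rounds gives a straight flow. The result assumes no uniqueness for the later ODEs, and holds for every marginal-preserving choice of their solutions. The proof shows that a fold in the linear interpolation can be made to create a new fold at each rectification.

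**Keywords:** rectified flow; reflow; straight couplings; log-concave distributions; caustics.

## 1 Introduction

Flow-based generative models produce a sample by solving an ODE from Gaussian noise [Lipman et al., 2023; Liu et al., 2023]. If the trajectories are straight lines run at constant speed, one Euler step solves the ODE exactly. The reflow procedure of Liu et al. [2023] aims at this situation.

**Rectified flows.** Let $(X_0,X_1)$ have law $\gamma$, with finite second moments. Put
$$X_t=(1-t)X_0+tX_1,\qquad v(t,\xi)=\mathbb E[X_1-X_0\mid X_t=\xi].\tag{1.1}$$
One rectification solves $\dot Z_t=v(t,Z_t)$ and replaces $\gamma$ by the law of $(Z_0,Z_1)$. Starting from $\gamma_0=\mathcal N(0,I_d)\otimes p_1$, this gives couplings $\gamma_1,\gamma_2,\dots$. The flow leading from $\gamma_{K-1}$ to $\gamma_K$ is called $K$-RF.

Suppose that $p_1\propto e^{-V}$ with $mI_d\preceq\nabla^2V\preceq LI_d$. Pham et al. [2026] prove that 2-RF is straight when $L/m<e^{4\pi}$. For $d\ge3$ they also construct targets, with $L/m$ arbitrarily close to $e^{4\pi}$, for which it is not. They leave the later rounds open, and point out that the later ODEs may have several solutions. Two questions remain.

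(i) Do three or more rounds guarantee straightness for a larger range of condition numbers?

(ii) Does every smooth, strongly log-concave target become straight after finitely many rounds, if the number may depend on the target?

Both answers are negative for $d\ge3$. Our contributions are the following.

1. We construct targets with condition number arbitrarily close to $e^{4\pi}$ for which $K$-RF is non-straight for all $K$ at once (Theorem 4.1). Thus $e^{4\pi}$ is the exact threshold for every $K\ge2$, and also for termination after finitely many rounds.

2. We give a criterion for non-straightness after a prescribed number of rounds (Theorem 3.1). It needs neither uniqueness nor global regularity of the later flows.

**Notation.** We write $\mathbb B_R$ for the open centered ball of radius $R$, and $\langle r\rangle=\sqrt{1+r^2}$. Functions $f_n$ *converge smoothly* if, on each compact subset of the domain, they are eventually defined and smooth, and they converge uniformly with all derivatives.

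## 2 Background and Preliminaries

### 2.1 Reflow sequences and straightness

After the first round the field (1.1) can be discontinuous. We therefore use the weak rectification of Chambolle and Hertrich [2026].

**Definition 1** (Reflow sequence). A *rectified flow* of $\gamma$ is a process $(Z_t)_{t\in[0,1]}$ with absolutely continuous paths such that $\mathrm{Law}(Z_t)=\mathrm{Law}(X_t)$ for all $t$ and, almost surely, $\dot Z_t=v(t,Z_t)$ for almost every $t$. A *reflow sequence* is a sequence of couplings in which each $\gamma_{k+1}$ is the endpoint law of some rectified flow of $\gamma_k$.

Rectified flows always exist, by the superposition principle [Ambrosio et al., 2005, Theorem 8.2.1]. When the ODE has unique solutions, Definition 1 gives the usual procedure.

The *straightness defect* of $\gamma$ is
$$S(\gamma)=\int_0^1\mathbb E\,|X_1-X_0-v(t,X_t)|^2\,dt .$$
The coupling is *straight* if $S(\gamma)=0$. Equivalently, $X_0$ is almost surely a function of $(t,X_t)$, for an independent uniform $t$. A flow is *straight* if almost all its paths have constant velocity. The next lemma is the weak form of a fact from Liu et al. [2023]; Appendix A contains the proof.

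**Lemma 2.1.** If $S(\gamma)>0$, then no rectified flow of $\gamma$ is straight, and each of them satisfies $\mathbb E|Z_1-Z_0|^2<\mathbb E|X_1-X_0|^2$.

A *chord* of $\gamma$ is a pair $(x,y)\in\operatorname{supp}\gamma$, identified with the path $(1-t)x+ty$. Two paths *meet* if they are at the same point at the same time. We will use three immediate consequences of Definition 1.

- **(F1)** Almost every trajectory spends zero time in any given null set of the law of $(t,X_t)$. In particular, the version of $v$ is irrelevant.
- **(F2)** Almost surely, for almost every $t$, $\dot Z_t$ lies in the closed convex hull of the velocities of the chords passing through $Z_t$ at time $t$.
- **(F3)** Reflow sequences and straightness are preserved by $(x,y)\mapsto(Ax+b_0,Ay+b_1)$, for any invertible matrix $A$.

**Related work.** Liu et al. [2023] prove that $\sum_kS(\gamma_k)<\infty$, which does not decide whether a term vanishes. Bansal et al. [2026] show that $\gamma_1$ is straight under a monotonicity condition on the first endpoint map, and Pierret et al. [2026] show that monotonicity can fail. Hertrich et al. [2025] give couplings that cannot be rectified in the classical sense. Chambolle and Hertrich [2026, Remark 5] discuss the possibility that reflow from the independent Gaussian coupling stops after finitely many rounds.

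The closest work is Pham et al. [2026]. Straightness for $L/m<e^{4\pi}$ is proved there and also by Wang et al. [2026]. From Pham et al. we take the rotation bound, the zero-temperature limit, and the idea of rotating the Hessian along an axis, together with the explicit solution of the resulting matrix ODE. Their non-straightness criterion requires a globally $C^1$ endpoint map, which is not available after the first round.

## 3 Folds that survive rectification

### 3.1 A model family of maps

For a smooth *profile* $\phi:\mathbb R\to\mathbb R$, consider the following map of the type introduced by Hénon [1969]:
$$\mathcal H_\phi(x)=\big(4\phi(x_1)-2x_1-x_2,\;x_1,\;x_3\big).$$
On space-time, with points $(t,\xi)\in[0,1]\times\mathbb R^3$, we use the coordinates
$$s=2t-1,\qquad z=(1-t)\xi_1+t\xi_2,\qquad w=\xi_2-\xi_1,\qquad \mathbf w=(w,\xi_3).$$
To any chord $(x,y)$ we attach the numbers
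$$u_-=x_1,\qquad u_+=y_2,\qquad c=\tfrac14\big(w(y)-w(x)\big),\qquad h=\tfrac12(u_-+u_+)-c .\tag{3.1}$$
We call $u_-$ its *label* and $h$ its *height*. Along the chord,
$$z(s)=h+\tfrac12(u_+-u_-)s+cs^2,\qquad dw/ds=2c.\tag{3.2}$$
One has $y=\mathcal H_\phi(x)$ exactly when $u_+=u_-$, $h=\phi(u_-)$ and $y_3=x_3$. Such a chord, with label $u$, follows the parabola
$$z_\phi(s,u)=s^2u+(1-s^2)\phi(u).$$

**How a fold creates a new fold.** This paragraph is a heuristic; the proof is in Appendix B. At a nondegenerate local maximum of the height, the family of chords folds over. Its upper envelope is a hypersurface in space-time, called the caustic.

Suppose that the source density decays rapidly in $u$. A chord with a much larger label then carries almost no weight in (1.1) where it overlaps the fold. A trajectory that arrives along such a chord at time $-\sigma$ is held near the caustic, and is released at time $\sigma$. In between it has the much smaller $w$-velocity of the fold. By (3.1), its new height exceeds the old one by about $\sigma u$.

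If $\phi$ has a long, nearly flat stretch, this gain has a large interior maximum. That maximum is a new fold, far above the irregular part of the new coupling, and the argument can be repeated.

### 3.2 A criterion for non-straightness after $K$ rounds

**Definition 2** (Admissible family). For each $n$, let $(\gamma^n_k)_{k\ge1}$ be a reflow sequence on $\mathbb R^3$. This family is *$\phi$-admissible* if the following hold as $n\to\infty$.

- **(A1)** $\gamma_1^n$ is concentrated on the graph of a map $T_n$, and $T_n\to\mathcal H_\phi$ smoothly.
- **(A2)** Its first marginal has density proportional to $e^{-\beta_nE_n}$, where $\beta_n\to\infty$ and $E_n(x)\to x_1$ smoothly.
- **(A3)** For all $k$ and $R$ there is $R'$ such that, for large $n$, each chord of $\gamma^n_k$ that visits $\mathbb B_R$ stays in $\mathbb B_{R'}$. The same holds for almost every trajectory of the flow leading from $\gamma_k^n$ to $\gamma_{k+1}^n$.

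**Theorem 3.1** (Persistence criterion). For every $K\ge1$ and $\epsilon\in(0,\frac12)$ there is a smooth profile $\phi$, with $|\phi'|<2\epsilon$ and $\phi(u)-\epsilon u$ compactly supported, such that every $\phi$-admissible family satisfies $S(\gamma_K^n)>0$ for all large $n$.

The slope bound does not depend on $K$. This is what lets us keep the condition number fixed as $K$ grows.

## 4 Sharpness of the threshold for any number of rounds

**Theorem 4.1.** For every $d\ge3$ and $\kappa>e^{4\pi}$ there is $V\in C^\infty(\mathbb R^d)$ with
$$\kappa^{-1/2}I_d\preceq\nabla^2V\preceq\kappa^{1/2}I_d$$
such that every reflow sequence starting from $\gamma_0=\mathcal N(0,I_d)\otimes p_1$, where $p_1\propto e^{-V}$, satisfies
$$S(\gamma_k)>0\qquad\text{for all }k\ge0 .$$
In particular, $K$-RF is non-straight for every $K$, and the quadratic cost decreases strictly in every round. One can take $V(y)=\frac12|y|^2$ on any prescribed ball.

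The proof, in Appendix C, starts from a potential with condition number slightly below $e^{4\pi}$. A perturbation with Hessian of size $O(\epsilon)$ makes the endpoint map close to $\mathcal H_\phi$ in a suitable chart. We place this chart far from the origin, where the Gaussian density has the steep decay required by (A2). Comparison with the unperturbed, straight coupling gives (A3). Finally, we add one such perturbation for each $K$, in disjoint annuli.

**Corollary 4.1.** Let $d\ge3$ and $\kappa\ge1$. Consider the smooth, strongly log-concave targets on $\mathbb R^d$ with $L/m\le\kappa$. The following are equivalent:

- (a) $\kappa\le e^{4\pi}$;
- (b) for every such target, $\gamma_1$ is straight;
- (c) for every such target, some reflow sequence starting from $\gamma_0$ contains a straight coupling.

Indeed, Pham et al. [2026, Proposition 5.1] prove that
$$S(\gamma_1)\le 2d\,(mL)^{-1/4}\sinh\sqrt{\big[\tfrac1{16}\log^2(L/m)-\pi^2\big]_+},$$
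so (a) implies (b). Clearly (b) implies (c), and Theorem 4.1 shows that (c) implies (a).

## 5 Conclusion

In dimension at least three, any bound on the condition number that guarantees exact straightness after finitely many rounds already guarantees it after two.

Our result concerns exact straightness. The folds we construct lie far in the Gaussian tail, and we give no quantitative lower bound on $S(\gamma_k)$. We do not treat $d=2$. We also do not decide whether the threshold $16\pi$ of Pham et al. for Gaussian mixtures remains sharp in later rounds.

# Appendix

Symbols introduced in Appendix B are local to it.

## A Proof of Lemma 2.1

Jensen's inequality and the equality of marginals give
$$\mathbb E|Z_1-Z_0|^2\le\int_0^1\mathbb E|v(t,X_t)|^2dt=\mathbb E|X_1-X_0|^2-S(\gamma).$$
If $Z$ were straight, $\mathbb E|Z_t|^2$ and $\mathbb E|X_t|^2$ would be the same quadratic polynomial in $t$. Their leading coefficients are the two costs above, which is a contradiction. $\square$

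## B Proof of Theorem 3.1

Fix $\epsilon\in(0,\frac12)$. A dot denotes $d/ds$, and $\beta=\beta_n$.

### B.1 The induction hypothesis

A *limit chord* of round $k$ is a limit of chords of $\gamma_k^n$ along a subsequence $n\to\infty$.

**Definition 3** (Tip). A *tip* consists of:

- numbers $A<U$ and $C,\delta>0$, and a compact interval $J\subset(A,U)$;
- a smooth function $\psi$ near $J$, with $\psi''<0$ on $J$, whose maximum $h_*$ over $J$ is attained in the interior;
- a smooth function $\phi_0$ on $(-\infty,U]$ with $|\phi_0'|<2\epsilon$, $\phi_0'(U)>0$, and $\phi_0(u)=\epsilon u$ for $u\le A$.

A *completion* is a smooth extension $\phi$ of $\phi_0$ with $0<\phi'<2\epsilon$ on $[U,\infty)$ and $\phi(u)=\epsilon u$ for large $u$. Completions always exist. The tip has *order $k$* if the following hold for every completion $\phi$ and every $\phi$-admissible family.

- **(T1)** For each $R$ and large $n$, the chords of $\gamma^n_k$ with $|x|<R$ and $x_1\notin[A,U]$ satisfy $y=T_n(x)$.
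- **(T2)** For each $R$ and large $n$, the chords of $\gamma^n_k$ with $|x|<R$ and $x_1$ in a fixed neighborhood of $J$ lie on the graph of a map. These maps converge smoothly to $\mathcal H_\psi$.
- **(T3)** Every limit chord of round $k$ with $u_-\in[A,U]$ has $|u_\pm|,|h|,|c|\le C$. If also $u_-\notin\operatorname{int}J$, then $h\le h_*-\delta$.

We call the limit chords in (T3) *inner*.

A tip of order 1 exists. Choose $\phi_0$ as above with a unique global maximum, nondegenerate and located in $(A,U)$. Take $\psi=\phi_0$ on a small interval $J$ around it, and use (A1).

### B.2 Geometry of the limit

Fix a tip of order $k$, a completion and an admissible family. Choose $s_0\in(0,1)$, depending only on the tip, such that $3Cs_0\le\delta/2$ and such that, for $|s|\le s_0$, the function $z_\psi(s,\cdot)$ attains its maximum over $J$ at an interior point $u_*(s)$. Put
$$\zeta(s)=z_\psi(s,u_*(s)),\qquad c_*(s)=u_*(s)-\psi(u_*(s)).$$
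These are smooth functions of $s^2$, with $\zeta'=2sc_*$ and $|c_*|\le C$. Define the space-time regions
$$\mathcal O=\{|z|>3C\}\cup\{|s|<s_0,\ z>\zeta(s)\},\qquad \mathcal R=\{|s|<s_0,\ z>\zeta(s)-\delta/2\}.$$
By (3.2), (T2) and (T3), no inner limit chord visits $\mathcal O$, and only those with $u_-\in\operatorname{int}J$ visit $\mathcal R$.

By (T1), the chords of $\mathcal H_\phi$ with labels $A$ and $U$ are inner limit chords. In particular,
$$-C\le\phi(U)\le h_*-\delta .$$
A point of $\mathcal O\cup\mathcal R$ lies above both of the corresponding parabolas or below both. Since $\partial_uz_\phi>0$ outside $[A,U]$, it lies on exactly one chord of $\mathcal H_\phi$ with label outside $[A,U]$. That chord depends smoothly on the point.

For $|s|<s_0$, let $\ell(s)>U$ solve $z_\phi(s,\ell(s))=\zeta(s)$. The function $\ell$ is even, and differentiation gives
$$\ell'(s)\,\partial_uz_\phi(s,\ell(s))=b(s),\qquad b(s):=\zeta'(s)-\partial_sz_\phi(s,\ell(s))=-\frac{2s\,(\ell(s)-u_*(s))}{1-s^2}.\tag{B.1}$$
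Thus $b$ and $\ell'$ both have the sign of $-s$. Set
$$\Delta=U-\max J>0,\qquad a=16C/s_0^2+C/\epsilon .$$
For $u\ge a$ and $|s|\ge s_0/2$ we have $z_\phi(s,u)\ge s_0^2a/4-C>3C$. So for $a\le u\le\ell(0)$ there is a unique $\sigma(u)\in[0,s_0/2)$ with $\ell(\sigma(u))=u$. Put $\sigma(u)=0$ for $u>\ell(0)$.

A chord of $\mathcal H_\phi$ with label $u\ge a$ lies in $\mathcal O$ whenever $|s|>\sigma(u)$. Call a label *free* if $u>\ell(0)$ or $u<-3C/\epsilon$. A chord of $\mathcal H_\phi$ with a free label lies in $\mathcal O$ at all times. Finally, define
$$\tilde\psi(u)=\phi(u)+\int_0^{\sigma(u)}\big(u-\phi(u)-c_*(s)\big)\,ds,\qquad u\ge a.\tag{B.2}$$

### B.3 Passage along the caustic

**Proposition B.1.** In this setting the following hold.

1. Fix a compact set of points $x$ with free labels. For large $n$, almost every trajectory of the flow from $\gamma^n_k$ to $\gamma^n_{k+1}$ that meets one of the chords $(x,T_n(x))$ coincides with it.
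2. Every limit chord of round $k+1$ with $u_-\ge a$ or $u_+\ge a$ is a chord of $\mathcal H_{\tilde\psi}$.
3. Over compact subsets of $\{a<x_1<\ell(0)\}$, the couplings $\gamma^n_{k+1}$ are eventually graphs of maps that converge smoothly to $\mathcal H_{\tilde\psi}$.

**Proof.** We discard a null set of trajectories so that (A3), (F2), and the countably many uses of (F1) below apply to all remaining ones. Every chord of $\gamma_{k+1}^n$ is still a limit of endpoint pairs of remaining trajectories.

By (A3) and (F2), the trajectories that visit a fixed ball are uniformly bounded and uniformly Lipschitz. We may therefore work on a fixed large compact set, and $n$ is always taken large.

*Step 1: The velocity field.* Consider the chords of $\gamma_k^n$ that visit a compact subset of $\mathcal O\cup\mathcal R$. By (A3), any sequence of them has a limit chord. By Section B.2, only two families occur for large $n$.

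The *outer* chords are the pairs $(x,T_n(x))$ with $x$ in a compact subset of $\{x_1\notin[A,U]\}$. By (A1) and the stability of embeddings under $C^1$ perturbations, exactly one passes through each point, and its source point converges smoothly.

The *tip* chords have $x_1\in\operatorname{int}J$ and are described by (T2). They eventually avoid each compact subset of $\mathcal O$. On such a subset the velocity is therefore smooth, and its integral curves are the outer chords. ODE uniqueness proves part 1.

From now on we describe $\mathcal R$ for $|s|\le s_0/2$. Along the chords of $\mathcal H_\psi$, the position $\mathbf w$ equals $(x_2,x_3)$ plus a function of $(s,u)$. Hence the tip chords can be parametrized at time $s$ by $(u,\mathbf w)$, and their $z$-coordinate $z_n(s,u,\mathbf w)$ converges smoothly to $z_\psi(s,u)$.

The function $z_n$ is strictly concave in $u$, with maximum $\zeta_n(s,\mathbf w)$ at an interior point $u_n(s,\mathbf w)$. By Taylor's formula,
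$$q=\operatorname{sign}(u-u_n)\sqrt{\zeta_n-z_n}$$
is a smooth parameter that can replace $u$. Put $\rho=\zeta_n-z$. The *caustic* $\{\rho=0\}$ is a null set for the interpolation, so trajectories spend zero time on it. A point with $\rho<0$ lies on no tip chord. A point with $\rho>0$ lies on two, with $q=\pm\sqrt\rho$.

The velocities $\dot{\mathbf w}$ of the tip chords with $q=0$ form a vector field in the variables $(s,\mathbf w)$, which converges smoothly to $(2c_*(s),0)$. Replace $\mathbf w$ by $\eta$, the value at $s=0$ of the integral curve of this field through $(s,\mathbf w)$. All these changes of variables converge smoothly.

Up to a common normalizing constant, write the two families as follows.

- In the variables $(s,\rho,\eta)$, the outer chords have density $e^{-\beta F_0}$ and velocity $(\dot\rho,\dot\eta)=(b_0,V_0)$.
- In the variables $(s,q,\eta)$, the tip chords have density $e^{-\beta F_1}$ and velocity $(\dot q,\dot\eta)=(b_1,V_1)$.

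The Jacobians contribute $O(1/\beta)$ to $F_0$ and $F_1$. By (A2), all six functions converge smoothly. On the caustic,
$$F_0\to\ell(s),\qquad F_1\to u_*(s),\qquad b_0\to b(s),\qquad V_1=0.\tag{B.3}$$

On $\{\rho>0\}$ use $q=\sqrt\rho$ as a space coordinate. The total density and current are
$$\begin{aligned}
j^s&=2q\,e^{-\beta F_0}\big|_{\rho=q^2}+e^{-\beta F_1}\big|_{q}+e^{-\beta F_1}\big|_{-q},\\
j^q&=b_0e^{-\beta F_0}\big|_{\rho=q^2}+b_1e^{-\beta F_1}\big|_{q}-b_1e^{-\beta F_1}\big|_{-q},\\
j^\eta&=2q\,V_0e^{-\beta F_0}\big|_{\rho=q^2}+V_1e^{-\beta F_1}\big|_{q}+V_1e^{-\beta F_1}\big|_{-q},
\end{aligned}$$
and the RF equation there is
$$\dot q=j^q/j^s,\qquad \dot\eta=j^\eta/j^s.\tag{B.4}$$
These formulas extend smoothly across $q=0$. Each family satisfies its continuity equation, so $\partial_sj^s+\partial_qj^q+\operatorname{div}_\eta j^\eta=0$.

Fix $\theta>0$. For $|s|\ge\theta$ and large $n$, both $b_0$ and $j^q$ have the sign of $-s$ on the caustic. This has two consequences.

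**Entry.** Suppose a trajectory is on the caustic at a time $s\le-\theta$. Nearby, $\rho$ increases strictly on both sides of the caustic, and the time spent on the caustic is zero. So the trajectory enters $\{\rho>0\}$ at once. It then follows the unique solution of (B.4) that starts from $q=0$.

**No return.** Suppose a trajectory has $\rho\le0$ at a time $s\ge\theta$. No excursion into $\{\rho>0\}$ can begin between then and $s_0/2$, since it would start with $\dot q<0$. So the trajectory solves the outer ODE at almost every time, and follows an outer chord.

*Step 2: An almost conserved quantity.* Define
$$Q=\int_0^qj^s\,dq',\qquad M(s,\eta)=-\int_0^sj^q(s',0,\eta)\,ds',\qquad I=Q+M .$$
The continuity equation gives $\partial_qI=j^s$ and $\partial_sI=-j^q-\int_0^q\operatorname{div}_\eta j^\eta\,dq'$. Along (B.4), therefore,
$$\dot I=-\int_0^q\operatorname{div}_\eta j^\eta\,dq'+\dot\eta\cdot\nabla_\eta(Q+M).$$

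Call a sequence of functions *moderate* if the functions and each of their derivatives are bounded by a power of $\beta$. Put $F=F_1(s,0,\eta)$, so that $F\le U-\Delta+o(1)$. On the strip $|q|\le1/\beta$, the components of $e^{\beta F}j$ are moderate, and $e^{\beta F}j^s$ lies between two positive constants. Also $j^\eta=0$ at $q=0$, by (B.3).

It follows that $e^{\beta F}j^\eta/q$ is moderate, and that $e^{\beta F}Q/q$ is moderate and bounded below. Hence, on the strip,
$$\dot\eta=qG_0,\qquad \dot I=q\,\big(QG_1+\nabla_\eta M\cdot G_0\big),\qquad G_0,G_1\text{ moderate}.\tag{B.5}$$

We need two estimates for $M=-\int_0^s b_0e^{-\beta F_0}|_{\rho=0}\,ds'$. Fix $\theta\in(0,s_0/2)$. Since $\ell$ decreases in $|s|$,
$$|\partial^\alpha M|\le e^{-\beta(\ell(\theta)-o(1))}\quad\text{on }|s|\le\theta,\text{ for each multi-index }\alpha.\tag{B.6}$$
Moreover,
$$M>0\quad\text{and}\quad \ell_n:=-\beta^{-1}\log M\to\ell\ \text{ smoothly on }|s|\ge\theta.\tag{B.7}$$

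To prove (B.7) we use Laplace's method. Let $s\ge\theta$, the negative case being symmetric. The interval $[0,s-\theta/2]$ contributes an exponentially small amount to $\beta e^{\beta F_0(s)}M$, with all derivatives. The remaining part is
$$-\int_0^{\beta\theta/2}b_0(s-\tau/\beta)\exp\Big(\tau\int_0^1\partial_sF_0(s-\tau p/\beta)\,dp\Big)d\tau .$$
Here $\partial_sF_0$ is bounded above by a negative constant. By dominated convergence the integral tends, with all derivatives in $(s,\eta)$, to $b(s)/\ell'(s)>0$. This proves (B.7).

*Step 3: Labels $a\le u<\ell(0)$.* Put $\sigma=\sigma(u)>0$, and choose $\sigma'\in(\sigma,s_0/2)$ with $\ell(\sigma')>u-\Delta/8$. We use $\iota=-\beta^{-1}\log I$ in place of $q$, on the box
$$|s|\le\sigma',\qquad|\iota-u|\le\Delta/8,\qquad \eta\text{ bounded}.$$
The equation that determines $q$ is
$$e^{\beta F}Q=e^{\beta F}\big(e^{-\beta\iota}-M\big).$$
By (B.6), the right side and each of its derivatives are at most $e^{-\beta(7\Delta/8-o(1))}$ in absolute value. The left side is moderate, vanishes at $q=0$, and has $q$-derivative bounded below. So there is a unique solution $q(s,\iota,\eta)$ in the strip, and it obeys the same exponential bounds.

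By (B.5),
$$\dot\iota=-\beta^{-1}q\,\big[(1-e^{\beta\iota}M)G_1+e^{\beta\iota}\nabla_\eta M\cdot G_0\big].$$
The bracket and its derivatives are at most $e^{\beta(\Delta/4+o(1))}$. Thus the field $(\dot\iota,\dot\eta)$ is $O(e^{-\beta\Delta/2})$ with all derivatives, and its flow converges smoothly to the identity.

A trajectory whose label is near $u$ follows its outer chord until it hits the caustic at a point $(s_{\rm in},\eta_{\rm in})$, with $s_{\rm in}$ near $-\sigma$. The hit is transversal by (B.1). By the entry property, the trajectory then follows the flow just described, starting from $\iota=\ell_n(s_{\rm in},\eta_{\rm in})$.

We have $q>0$ exactly when $e^{-\beta\iota}>M$. For $|s|\le\sigma/2$ this holds by (B.6). For $|s|\ge\sigma/2$ it is equivalent to $\ell_n-\iota>0$, and the derivative of $\ell_n-\iota$ along the solution tends to $\ell'(s)$. So the solution stays in $\{q>0\}$ until a time $s_{\rm out}$ near $\sigma$. By the implicit function theorem, the map
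$$(s_{\rm in},\eta_{\rm in})\longmapsto(s_{\rm out},\eta_{\rm out})$$
converges smoothly to $(s,\eta)\mapsto(-s,\eta)$.

By the no-return property, the trajectory next follows an outer chord, whose label is again near $u$. That chord lies in $\mathcal O$ for $s\ge s_0/2$, so the trajectory follows it up to $s=1$.

The endpoint map is thus a composition of three smoothly convergent maps. In the limit, $u_+=u_-$ and $\xi_3$ is constant. The velocity $\dot w$ equals $2(u-\phi(u))$ for $|s|>\sigma$ and $2c_*(s)$ for $|s|<\sigma$. By (3.1), the limiting height is $\tilde\psi(u)$. This proves part 3, and part 2 for $a\le u_-<\ell(0)$.

*Step 4: The grazing label $\ell(0)$.* Suppose $\ell(0)\ge a$, and consider trajectories whose initial points converge to a point with this label. Fix a small $\theta>0$. For large $n$ they follow their outer chords up to time $-\theta$. Being uniformly Lipschitz, they stay in a compact part of $\mathcal R$ up to time $2\theta$. We claim that $\rho\le0$ at time $2\theta$.

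Suppose not, and let $s_1$ be the last earlier time at which $\rho=0$. The no-return property gives $|s_1|\le\theta$. Put
$$P=e^{-\beta\ell(2\theta)},\qquad \mu=\tfrac12\min\{\Delta,\ \ell(\theta)-\ell(2\theta)\}>0 .$$
By (B.6), $|I|\le Pe^{-\mu\beta}$ at time $s_1$.

As long as $q\le1/\beta$ and $|I|\le P$, estimate (B.6) gives $Q\le Pe^{o(\beta)}$. Hence $q\le e^{-\beta(\Delta-o(1))}$, and (B.5) gives $|\dot I|\le Pe^{-\mu\beta}$. By continuity both conditions persist up to time $2\theta$, where $I\le2Pe^{-\mu\beta}$. But at that time (B.7) gives $I\ge M=Pe^{o(\beta)}$. This contradiction proves the claim.

After time $2\theta$ the trajectory therefore follows an outer chord. By the Lipschitz bound, this chord is within $O(\theta)$ of the initial one. Let $n\to\infty$ and then $\theta\to0$. The limit chord is a chord of $\mathcal H_\phi$, and $\phi=\tilde\psi$ at $\ell(0)$.

Labels $u_->\ell(0)$ are covered by part 1. Finally, the description of the field in Steps 1 and 2 is symmetric under time reversal. Running Steps 3 and 4 backward from $s=1$ proves part 2 when $u_+\ge a$. $\square$

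### B.4 Completion of the induction

Given a tip of order $k$, we construct one of order $k+1$. Let $D$ be large. Extend $\phi_0$ to $(-\infty,D+1]$, with slope in $(0,2\epsilon)$ on $[U,D+1]$, so that
$$\phi_0(u)=h_*-\tfrac\delta2(1-u/D)\qquad\text{on }[a,D+1].$$
This is possible because the required increase over $[U,a]$ lies in $[\delta/2,2C]$, while $a-U>C/\epsilon$. Every completion of the new function is a completion of the old one, so Proposition B.1 applies. We have $\ell(0)=D$, and $\tilde\psi$ on $[a,D+1]$ does not depend on the completion. Put
$$\tilde A=-3C/\epsilon-1,\qquad\tilde U=D+1,\qquad\tilde J=[D/3,2D/3].$$

*Step 1: The new maximum.* For $a\le u\le D$, the equation defining $\sigma$ is
$$\sigma^2\big(u-\phi(u)-\bar c(\sigma^2)\big)=\tfrac\delta2(1-u/D),\qquad \bar c(\sigma^2):=\frac{\zeta(\sigma)-h_*}{\sigma^2}.$$
Here $\bar c$ is smooth and $|\bar c|,|\phi(u)|\le C$. By (B.2), uniformly on $[a,D]$ as $D\to\infty$,
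$$\tilde\psi(u)=\sigma u+O(1)=\sqrt{\tfrac\delta2\,u(1-u/D)}+O(1).\tag{B.8}$$
Write $u=Dp$. The equation for $D\sigma^2$ is smooth in $(p,1/D)$ for $p\in(0,1)$, and its solution at $1/D=0$ is $\frac\delta2(1-p)/p$. By the implicit function theorem,
$$D^{-1/2}\tilde\psi(Dp)\to\sqrt{\tfrac\delta2\,p(1-p)}\qquad\text{in }C^2([\tfrac14,\tfrac34]).$$
For large $D$, therefore, $\tilde\psi''<0$ on $\tilde J$, and $\tilde\psi$ has an interior maximum there of size $\sqrt{\delta D/8}+O(1)$. Parts 1 and 3 of Proposition B.1 give (T1) and (T2) for the new data.

*Step 2: All other inner chords are lower.* Consider a limit chord of round $k+1$ with $u_-\in[\tilde A,\tilde U]$.

If $u_-\ge a$, it is a chord of $\mathcal H_{\tilde\psi}$. When $u_-\notin\operatorname{int}\tilde J$, its height is at most $\sqrt{\delta D/9}+O(1)$. This follows from (B.8) and from $\tilde\psi=\phi$ on $[D,D+1]$.

If $u_-<a$, then $u_+<a$ by part 2 of Proposition B.1. By part 1, the approximating trajectories meet no chord with label outside $[\tilde A-1,D+2]$. In particular, $u_+\ge\tilde A-1$.

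Every limit chord of round $k$ with label in that interval satisfies
$$\tilde A-1\le c\le D+2+C .$$
For inner chords this follows from (T3). For the others it follows from $c=u-\phi(u)$ and $0<\phi'<1$ outside $[A,U]$. By (F2), applied to $\dot w$, the new chord obeys the same bounds on $c$. Hence (3.1) gives
$$h\le a-\tilde A+1,$$
a bound independent of $D$.

Fix $D$ large. Then (T3) holds with new constants that do not depend on the completion. So tips of every order exist.

*Step 3: Non-straightness.* Take a tip of order $K$ and any completion $\phi$. By Step 1 of Section B.3, for large $n$ there is a nonempty open set of space-time on which two branches of tip chords of $\gamma^n_K$ overlap. They have positive densities and different source points. Thus $X_0$ is not a function of $(t,X_t)$, and $S(\gamma_K^n)>0$. $\square$

## C Proof of Theorem 4.1

We work in $\mathbb R^3$ until the last paragraph. Put $L=\sqrt\kappa>e^{2\pi}$. Let $\mathcal V(L)$ be the class of smooth $V$ with $\nabla V(0)=0$ and $L^{-1}I\preceq\nabla^2V\preceq LI$.

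### C.1 Technical preliminaries

For $V\in\mathcal V(L)$, let $\mathsf m_V(r,h)$ and $\mathsf y_V(r,h)$ be the mean and the mode of the density proportional to $\exp(-V(y)-\frac12|h-ry|^2)$.

The first RF velocity is uniformly Lipschitz in space [Pham et al., 2026, Lemma B.3]. So $\gamma_1$ is unique, and it is the graph of a map $T_V$. In the variables $r=t/(1-t)$ and $h=Z_t/(1-t)$,
$$h'=\mathsf m_V(r,h),\qquad h(0)=x,\qquad T_V(x)=\lim_{r\to\infty}h(r)/\langle r\rangle.\tag{C.1}$$
Define the *zero-temperature map* $P_V$ in the same way, with $\mathsf y_V$ in place of $\mathsf m_V$. The next two lemmas are proved in Appendix D.

**Lemma C.1.**

(a) Let $V^0\in\mathcal V(L_0)$ with $L_0<e^{2\pi}$. Then each $H^0_t=(1-t)\mathrm{Id}+tT_{V^0}$ is bijective. The maps $T_{V^0}$ and $(H_t^0)^{-1}$ have Lipschitz constants depending only on $L_0$.

(b) If $V,V^0\in\mathcal V(L)$ and $|\nabla(V-V^0)(y)|\le b+\eta|y|$, then
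$$|T_V(x)-T_{V^0}(x)|\le C_L(b+\eta+\eta|x|).$$

(c) Let $W\in\mathcal V(L)$, and let $W-\frac12|y|^2$ and $U$ belong to $C_c^\infty$. Suppose that $V_N=N^2W(\cdot/N)+U$ lies in $\mathcal V(L)$ for large $N$. Then $N^{-1}T_{V_N}(N\,\cdot)\to P_W$ smoothly on $\mathbb R^3\setminus\{0\}$.

(d) Let $V\in\mathcal V(L)$ with $V-\frac12|y|^2\in C_c^\infty$. As $R\to\infty$, $T_{\tilde V}\to T_V$ smoothly, uniformly over all $\tilde V\in\mathcal V(L)$ that equal $V$ on $\mathbb B_R$.

**Lemma C.2.** Let $V^0$ be as in Lemma C.1(a). There are $C,\eta_0>0$, depending only on $L_0$, with the following property. Let $D(x)=b+\eta|x-\bar x|$ with $b\ge0$ and $0\le\eta\le\eta_0$. If every chord of $\gamma$ satisfies $|y-T_{V^0}(x)|\le D(x)$, then every rectified flow of $\gamma$ satisfies
$$\sup_t|Z_t-H_t^0(Z_0)|\le C\,D(Z_0)\qquad\text{almost surely}.$$

### C.2 Realizing the model maps

*Step 1: A linear flow just below the threshold.* We adapt the rotating Hessian of Pham et al. [2026, Appendix D]. Choose a nonzero $\varsigma\in C_c^\infty((0,\infty))$ with $0\le\varsigma<2\pi$ and $\varsigma(1/r)=\varsigma(r)$. Put
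$$a_\pm=\frac r{e^{\mp\varsigma(r)}+r^2},\qquad\Gamma=\frac12\int_0^\infty(a_+-a_-)<\pi,\qquad\vartheta(r)=\frac\pi{2\Gamma}\int_0^r(a_+-a_-).$$
Let $\mathsf R_\vartheta$ be the planar rotation by $\vartheta$, and set
$$G=\mathsf R_\vartheta\operatorname{diag}(e^{-\varsigma},e^{\varsigma})\mathsf R_{-\vartheta},\qquad A_r=r(G+r^2I)^{-1}.$$
Differentiation shows that the solution of $M'=A_rM$ with $M_0=I$ is
$$M_r=\exp\Big(\frac12\int_0^r(a_++a_-)\Big)\,\mathsf R_{\vartheta(r)}\,e^{\vartheta(r)\mathsf N/\pi},\qquad \mathsf N=\begin{pmatrix}\Gamma&\pi\\-\pi&-\Gamma\end{pmatrix}.$$
The function $r(a_++a_-)-2r^2/(1+r^2)$ changes sign under $r\mapsto1/r$, so its integral against $dr/r$ vanishes. Hence $M_r=\langle r\rangle B$ for large $r$, where $B=-e^{\mathsf N}$. Thus
$$\det B=1,\qquad \operatorname{tr}B=-2\cos\sqrt{\pi^2-\Gamma^2}=:4\epsilon-2,\qquad\epsilon>0 .$$

Let $\varsigma\to2\pi$ locally uniformly. Then $\epsilon\to0$, and $M_r$ converges locally uniformly to the solution $M_r^*$ for $\varsigma\equiv2\pi$. Also
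$$B\to B_*=\lim_{r\to\infty}\frac{M^*_r}{\langle r\rangle}=-\begin{pmatrix}1+\pi&\pi\\-\pi&1-\pi\end{pmatrix}.$$
Fix $\mathbf e\in\mathbb R^2\setminus\{0\}$ that is an eigenvector of neither $B_*^\top$ nor $B_*^\top B_*$. The linear map
$$\mathsf CX=(\mathbf e\cdot X,\ \mathbf e\cdot B^{-1}X)$$
then has an invertible limit. By the Cayley–Hamilton theorem,
$$\mathsf CB\mathsf C^{-1}(x_1,x_2)=\big((4\epsilon-2)x_1-x_2,\ x_1\big).\tag{C.2}$$

Write $\mathsf C(M_r^\top M_r)^{-1}\mathbf e=\nu(r)\,(1,\varpi(r))$, where $\nu>0$. The limit $\varpi_*$ of $\varpi$ is not constant, because $\mathbf e$ and $(B_*^\top B_*)^{-1}\mathbf e$ are not parallel. Fix $\alpha_0\in C_c^\infty((0,\infty))$ with $\int\alpha_0'\varpi_*\ne0$, and put $\alpha=\alpha_0/\int\alpha_0'\varpi$. Then $\int\alpha'\varpi=1$.

On the fixed support of $\alpha_0$, the quantities $\alpha$, $\alpha'$, $\nu^{-1}$, $A_r^{\pm1}$ and $M_r^{\pm1}$ stay bounded as $\varsigma\to2\pi$. We write $C_0$ for constants that depend only on these bounds.

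*Step 2: A nonlinear shear.* Let $\phi$ be any profile with $|\phi'|<2\epsilon$ for which $g(u)=4(\epsilon u-\phi(u))$ has compact support. Then $|g'|\le12\epsilon$. For small $\epsilon$, each map $u\mapsto u+\alpha(r)g(u)$ is a diffeomorphism. Define $\Psi_r$ by
$$\nu(r)\,\Psi_r'\big(u+\alpha(r)g(u)\big)=\alpha'(r)g(u),\qquad\Psi_r(0)=0.$$
Then $|\Psi_r''|\le C_0\epsilon$, and $\Psi_r$ and $\Psi_r'$ are bounded. Consider the ODE
$$X'=\Psi_r'(\mathbf e\cdot X)\,(M_r^\top M_r)^{-1}\mathbf e.\tag{C.3}$$
In the coordinates $\mathsf CX$, its solution from $(x_1,x_2)$ is
$$\Big(x_1+\alpha(r)g(x_1),\ \ x_2+g(x_1)\int_0^r\alpha'\varpi\Big).$$
The final value is $(x_1,x_2+g(x_1))$. Composing this shear with (C.2) gives the first two components of $\mathcal H_\phi$, which we denote by $\mathcal H^{(2)}_\phi$.

Since $1$ is not an eigenvalue of $B$, there are $\bar X,\mathbf a\in\mathbb R^2$ with
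$$\bar X-\mathbf a=\mathbf e,\qquad B\bar X-\mathbf a=B^{-\top}\mathbf e.\tag{C.4}$$
Let $\chi$ be a compactly supported smooth cutoff equal to 1 on $[0,2]$. For large $n$, put
$$\Phi_r(H)=\tfrac12H^\top A_rH+\chi(|X|/n)\,\Psi_r(\mathbf e\cdot X),\qquad X=M_r^{-1}H-n\bar X .$$
The second term has compact support. Its gradient is bounded independently of $n$, and its Hessian has norm at most $C_0\epsilon+O(1/n)$.

Where the cutoff equals 1, the ODE $H'=\nabla\Phi_r(H)$ is (C.3), and solutions of (C.3) move a bounded distance. So for large $n$ and $|X|\le n$,
$$H(0)=n\bar X+X\quad\Longrightarrow\quad \lim_{r\to\infty}\frac{H(r)}{\langle r\rangle}=nB\bar X+\mathsf C^{-1}\mathcal H_\phi^{(2)}(\mathsf CX).\tag{C.5}$$

*Step 3: The potentials.* Let $\Phi_r^*$ be the Legendre transform, and put
$$f(Y,r)=r\big[\Phi_r^*(Y)-\tfrac12Y^\top A_r^{-1}Y\big].$$
This function is smooth, and it vanishes wherever $A_r^{-1}Y$ lies outside the support of the second term of $\Phi_r$. It therefore has compact support in $\mathbb R^2\times(0,\infty)$. Since $\nabla\Phi_r^*=(\nabla\Phi_r)^{-1}$, for large $n$ we have
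$$|\nabla_Yf|\le C_\phi,\qquad\|\nabla_Y^2f\|\le C_0\epsilon,$$
with $C_\phi$ independent of $n$. Moreover, $\Upsilon=\frac12Y^\top GY+f$ satisfies
$$\nabla_Y\Upsilon+r^2Y=rH\iff Y=\nabla\Phi_r(H).\tag{C.6}$$
We now fix $\varsigma$ so that $\epsilon<\frac12$ is small enough for the above, and $C_0\epsilon<e^{-2\pi}-L^{-1}$. This choice does not depend on $\phi$.

Regard $G$ and $f$ as functions of $\theta=r/\langle r\rangle\in(0,1)$, and extend them to all real $\theta$ by $I$ and $0$. For $y=(y',y_3)\in\mathbb R^2\times\mathbb R$, define
$$W^0(y)=\tfrac12|y|^2+\tfrac12\chi_0(|y'|)\,y'^\top\big(G(y_3)-I\big)y',\qquad W(y)=W^0(y)+\lambda^2f(y'/\lambda,y_3).$$
Here $\chi_0$ takes values in $[0,1]$, equals 1 near 0, vanishes beyond a small number $\varrho$, and satisfies $|u\chi_0'|+|u^2\chi_0''|\le\varrho$. A slowly varying function of $\log u$ has these properties. Then
$$\nabla^2W^0=\operatorname{diag}\big(\chi_0G+(1-\chi_0)I,\ 1\big)+O(\varrho).$$
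Since $\max\varsigma<2\pi$, we can fix $\varrho$ and $L_0<e^{2\pi}$, independent of $\phi$, such that $W^0\in\mathcal V(L_0)$.

The Hessian of $W-W^0$ has norm at most $C_0\epsilon+O_n(\lambda)$. Hence, for large $n$ and then small $\lambda$,
$$W\in\mathcal V(L),\qquad|\nabla(W-W^0)|\le(C_\phi+1)\lambda.\tag{C.7}$$
Both potentials equal $\frac12|y|^2$ outside a compact subset of a fixed slab $\{\theta_0<y_3<\theta_1\}$, where $0<\theta_0<\theta_1<1$.

*Step 4: The zero-temperature map.* Write $h=(\lambda H,h_3)$ and $\mathsf y_W=(\lambda Y,\theta)$. For bounded $H$ and small $\lambda$, the cutoff $\chi_0$ equals 1 near the mode. The zero-temperature ODE becomes $H'=Y$, $h_3'=\theta$, where
$$\nabla_Y\Upsilon(Y,\theta)+r^2Y=rH,\qquad(1+r^2)\theta+\lambda^2\partial_\theta\Upsilon(Y,\theta)=rh_3 .$$
By the implicit function theorem, this system is smooth in $\lambda$ at $\lambda=0$. For $\lambda=0$ and $h_3(0)=1$, the solution has $h_3=\langle r\rangle$ and $\theta=r/\langle r\rangle$. By (C.6), it also has $H'=\nabla\Phi_r(H)$.

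For nearby data, the mode stays above the slab after a fixed finite time, and $h/\langle r\rangle$ is constant from then on. So the planar part of $P_W(\lambda H,x_3)$, divided by $\lambda$, is smooth in $(\lambda,H,x_3)$ near $\lambda=0$, $x_3=1$. Its value at $\lambda=0$, $x_3=1$ is given by (C.5).

The third component is determined by a conservation law. Let
$$\mathcal E(r,h)=\min_y\{W(y)+\tfrac12|h-ry|^2\}.$$
Along $h'=\mathsf y_W$, its derivative is $(h-r\mathsf y_W)\cdot(h'-\mathsf y_W)=0$. Comparing $r=0$ with $r\to\infty$ gives $W(P_W(x))=\frac12|x|^2$. For the points under consideration, $P_W(x)$ lies above the slab, so
$$|P_W(x)|=|x|.\tag{C.8}$$

Put $\bar\omega=\frac12n^2(|\bar X|^2-|B\bar X|^2)$. Parametrize source and target points, respectively, as
$$\big(\lambda(n\bar X+X),\ 1+\lambda^2\omega\big),\qquad\big(\lambda(nB\bar X+Y),\ 1+\lambda^2(\bar\omega+\tilde\omega)\big).\tag{C.9}$$
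Give them the chart coordinates
$$\hat x=\Big(\mathsf CX,\ \frac{\omega+n\,\mathbf a\cdot X}{\sqrt n}\Big),\qquad\hat y=\Big(\mathsf CY,\ \frac{\tilde\omega+n\,\mathbf a\cdot Y}{\sqrt n}\Big).$$
The two charts are affine and have the same linear part, so (F3) applies.

Let $\mathcal Q=\{|X|\le n,\ |\omega|\le n/\lambda\}$. On the graph of $P_W$ over $\mathcal Q$, equation (C.8) gives
$$\tilde\omega-\omega=n(\bar X\cdot X-B\bar X\cdot Y)+\tfrac12(|X|^2-|Y|^2)+O_n(\lambda).$$
By (C.4), the linear terms in $\hat y_3-\hat x_3$ add up to $\sqrt n(\hat x_1-\hat y_2)$. This is $O_n(\lambda)$ by (C.5). Therefore
$$(\hat y_1,\hat y_2)=\mathcal H^{(2)}_\phi(\hat x_1,\hat x_2)+O_n(\lambda),\qquad\hat y_3=\hat x_3+\frac{|X|^2-|Y|^2}{2\sqrt n}+O_n(\lambda),\tag{C.10}$$
uniformly on $\mathcal Q$ and with any fixed number of derivatives.

### C.3 One perturbation for each round

Call a pair $(U,U^0)$ of smooth functions *$R$-remote* if both vanish on $\mathbb B_R$ and
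$$\tfrac12|y|^2+U\in\mathcal V(L),\qquad\tfrac12|y|^2+U^0\in\mathcal V(L_0),\qquad|\nabla(U-U^0)(y)|\le|y|/R.$$

**Proposition C.1.** Let $K\ge1$ and $U_1\in C_c^\infty(\mathbb B_R)$, with $\frac12|y|^2+U_1\in\mathcal V(L)$. There are $R'>R+1$ and an $R$-remote pair $(U_2,U_2^0)$, compactly supported in $\mathbb B_{R'}$, with the following property. For every $R'$-remote pair $(U_3,U_3^0)$, every reflow sequence from the independent coupling with potential
$$V=\tfrac12|y|^2+U_1+U_2+U_3$$
has $S(\gamma_K)>0$.

**Proof.** Take $\phi$ from Theorem 3.1 for this $K$ and our fixed $\epsilon$. Put
$$U_2=N^2W(\cdot/N)-\tfrac12|y|^2,\qquad U_2^0=N^2W^0(\cdot/N)-\tfrac12|y|^2,\qquad\Lambda=N\lambda .$$
Multiply the points (C.9) by $N$, keeping their chart coordinates.

For each large $n$, choose first $\lambda\le n^{-2}$ small, then $N\ge1/\lambda$ large, and then $R'\ge1/\lambda$ large. We require two things.

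- The pair $(U_2,U_2^0)$ is $R$-remote and supported in $\mathbb B_{R'}$. This is possible by (C.7), since its support lies in $\{y_3>\theta_0N\}$.
- For every $R'$-remote pair, $T_V$ satisfies (C.10) with errors at most $1/n$ in $C^n(\mathcal Q)$, measured in the charts. This is possible by Lemma C.1(c) and (d).

Suppose the conclusion fails for every large $n$. For each $n$, pick a remote pair and a reflow sequence with $S(\gamma_K^n)=0$. We show that this family is $\phi$-admissible in the charts, which contradicts Theorem 3.1.

*Checking (A1).* This follows from the second requirement.

*Checking (A2).* By (C.4), the Gaussian exponent $\frac12|x|^2$ equals a constant plus $\beta_nE_n$, where
$$\beta_n=n\Lambda^2\to\infty,\qquad E_n=\hat x_1+\frac{\hat x_3}{\sqrt n}+\frac{|X|^2+\lambda^2\omega^2}{2n}\to\hat x_1\quad\text{smoothly}.$$

*Checking (A3).* Let $\bar x$ and $\bar y$ be the origins of the two charts. The *tube of radius $\tau$* is the set of $(t,\xi)$ with $|\xi-(1-t)\bar x-t\bar y|<\tau\Lambda$. Since $\lambda n\le1$, a set that is bounded in the charts lies in a tube of bounded radius. Conversely, the first two chart coordinates are bounded on each tube.

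Let $V^0=\frac12|y|^2+U_2^0+U_3^0$, which lies in $\mathcal V(L_0)$. With constants independent of $n$, we have $|\nabla(V-V^0)|\le C\Lambda+\lambda|y|$ and $|\bar x|\le2N$. By Lemma C.1(b),
$$|T_V(x)-T_{V^0}(x)|\le C\big(\Lambda+\lambda|x-\bar x|\big).$$
Together with (A1), this gives $|T_{V^0}(\bar x)-\bar y|\le C\Lambda$.

Since $\lambda\to0$, we may apply Lemma C.2 any fixed number of times. So for large $n$, every chord of $\gamma_k^n$ and almost every trajectory of the next flow, written as a path $\xi_t$, satisfies
$$\sup_t|\xi_t-H_t^0(\xi_0)|\le C_k\big(\Lambda+\lambda|\xi_0-\bar x|\big).$$
If this path visits the tube of radius $\tau$, Lemma C.1(a) gives
$$|\xi_0-\bar x|\le C_{k,\tau}\big(\Lambda+\lambda|\xi_0-\bar x|\big).$$
The last term can be absorbed for large $n$. Thus the whole path lies in a tube whose radius depends only on $k$ and $\tau$. This controls the first two chart coordinates.

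For the third coordinate we prove the following by induction on $k$: for each $\tau$ and large $n$, every chord of $\gamma^n_k$ that visits the tube of radius $\tau$ has $|\hat y_3-\hat x_3|\le1$.

For $k=1$, the source point lies in $\mathcal Q$ and $X,Y$ are bounded, so the claim follows from (C.10). For the inductive step, a trajectory that visits a tube stays in a larger fixed tube. By (F2) and the hypothesis for that tube, its third chart velocity is at most 1 in absolute value. The resulting bound passes to the support of its endpoint law. This proves the claim, and with it (A3). $\square$

**Proof of Theorem 4.1.** Choose any $R_1>0$. For $K=1,2,\dots$, apply Proposition C.1 with $R=R_K$ and with $U_1$ equal to the sum of the perturbations already chosen. This gives $R_{K+1}>R_K+1$ and a pair $(U^{(K)},U^{(K),0})$ supported in $\{R_K\le|y|<R_{K+1}\}$. Put
$$V=\tfrac12|y|^2+\sum_{K\ge1}U^{(K)} .$$
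The supports are disjoint and locally finite, so $V\in\mathcal V(L)$. Also $V=\frac12|y|^2$ on $\mathbb B_{R_1}$.

For each $K$, the sum of the pairs with index greater than $K$ is $R_{K+1}$-remote. Proposition C.1 therefore gives $S(\gamma_K)>0$ for every $K\ge1$ and every reflow sequence. The independent coupling $\gamma_0$ is non-straight because it has a positive joint density. Lemma 2.1 gives the remaining assertions.

For $d>3$, use the potential $V(y)+\frac12|y''|^2$, with $y''\in\mathbb R^{d-3}$. The first endpoint map is $T_V\times\mathrm{Id}$. By (F2) and induction, the last $d-3$ coordinates are constant along all later chords and almost all later trajectories. They are functions of $X_t$, so (1.1) already conditions on them. For almost every value of these coordinates, the conditional couplings thus form a three-dimensional reflow sequence for $V$. The defect $S(\gamma_k)$ is the average of their defects, and so it is positive. $\square$

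## D Technical results used in the proof of Theorem 4.1

We have $D_h\mathsf m_V=r\operatorname{Cov}$, where the covariance is that of the posterior density. As in Pham et al. [2026, Lemma B.3], the Cramér–Rao and Brascamp–Lieb inequalities give
$$\frac r{L+r^2}I\preceq D_h\mathsf m_V\preceq\frac r{L^{-1}+r^2}I.\tag{D.1}$$
The same bounds hold for $D_h\mathsf y_V=r(\nabla^2V+r^2I)^{-1}$, and $\mathsf y_V(r,0)=0$.

We also use the following observation. Center the posterior at its mode, dilate it by $\langle r\rangle$, and normalize its density to equal 1 at the origin. The result lies between two Gaussian functions that depend only on $L$.

**Proof of Lemma C.1(a).** This is the rotation argument of Pham et al. The difference of two solutions of (C.1) solves a linear ODE whose symmetric matrix obeys (D.1) with $L_0$. Hence $T_{V^0}$ changes distances by a factor in $[L_0^{-1/2},L_0^{1/2}]$.

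The direction of the difference turns at speed at most half the spectral spread. The total angle is therefore at most $\Gamma_0=\frac12\log L_0<\pi$. Projecting onto the bisector of the initial and final differences gives
$$|H_t^0(x)-H_t^0(x')|\ge L_0^{-1/2}\cos(\Gamma_0/2)\,|x-x'| .$$
The range of $H_t^0$ is closed by this bound and open by invariance of domain. So $H_t^0$ is onto. $\square$

**Proof of Lemma C.1(b).** Interpolate linearly from $V^0$ to $V$. The derivative of the posterior mean is $-\operatorname{Cov}(Y,(V-V^0)(Y))$. Each posterior has Poincaré constant at most $(L^{-1}+r^2)^{-1}$, and satisfies $\|Y\|_{L^2}\le C(1+|h|/\langle r\rangle)$. Thus
$$|\mathsf m_V-\mathsf m_{V^0}|\le C\langle r\rangle^{-2}\big(b+\eta+\eta|h|/\langle r\rangle\big).\tag{D.2}$$
By (D.1), the Gronwall factor from time $r$ to a later time $r'$ is at most $C\langle r'\rangle/\langle r\rangle$. Since $|\mathsf m_V(r,0)|\le C/\langle r\rangle$, solutions satisfy $|h(r)|\le C\langle r\rangle(1+|x|)$. Inserting this in (D.2) and applying Gronwall's inequality again proves the claim. $\square$

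**Proof of Lemma C.1(c) and (d).** For a potential $V$ and a scale $N\ge1$, the variable $\xi=h/(N\langle r\rangle)$ solves
$$\xi'=\frac{\mathsf m_V(r,N\langle r\rangle\xi)}{N\langle r\rangle}-\frac{r\,\xi}{\langle r\rangle^2}.\tag{D.3}$$
We estimate this field in units of $\langle r\rangle^{-2}$. After the time change $\arctan r$, the usual dependence of ODE flows on their fields then applies on a bounded interval.

*Step 1: The potential $N^2W(\cdot/N)$.* Let $W_1=W-\frac12|y|^2$. The scaled mode $y_*=\mathsf y_W(r,\langle r\rangle\xi)$ solves
$$y_*+\langle r\rangle^{-2}\nabla W_1(y_*)=r\xi/\langle r\rangle .$$
Its $\xi$-derivatives of each positive order are bounded uniformly in $r$. The zero-temperature field is $-\langle r\rangle^{-3}\nabla W_1(y_*)$, which is $O(\langle r\rangle^{-2})$ with all derivatives.

Write the posterior variable as $Ny_*+\upsilon/\langle r\rangle$. By Taylor's formula, $\upsilon$ has density proportional to
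$$\exp\Big(-\langle r\rangle^{-2}\int_0^1(1-\tau)\,\upsilon^\top\Big[r^2I+\nabla^2W\Big(y_*+\frac{\tau\upsilon}{N\langle r\rangle}\Big)\Big]\upsilon\,d\tau\Big).$$
The exponent lies between $-C|\upsilon|^2$ and $-c|\upsilon|^2$. Each of its derivatives in $y_*$ is $O(|\upsilon|^2)$, uniformly in $N$ and $r$. So $\mathbb E\upsilon$ is bounded with all $\xi$-derivatives. Consequently (D.3) differs from the zero-temperature field by $O(N^{-1}\langle r\rangle^{-2})$, with all derivatives.

*Step 2: Changes away from the mode.* Suppose that $V,\tilde V\in\mathcal V(L)$ agree on the ball of radius $\varrho>0$ around $\mathsf y_V(r,h)$. Then the modes agree. The derivative $D_h^j\mathsf m_V$ is $r^j$ times the posterior cumulant of order $j+1$. The Gaussian bounds stated after (D.1) therefore give
$$|D_h^j(\mathsf m_V-\mathsf m_{\tilde V})(r,h)|\le C_j\,r^j\langle r\rangle^{-j-1}e^{-c\langle r\rangle^2\varrho^2},\qquad j\ge0.\tag{D.4}$$
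For $j\ge1$, this bound also holds with $\varrho=0$ for any two potentials in $\mathcal V(L)$.

*Step 3: Proof of (c).* By (D.1) for the mode, zero-temperature trajectories satisfy $|\xi(r)|\ge c|\xi(0)|$. So we may assume that $|\xi|$ is bounded below. The mode for $N^2W(\cdot/N)$ then has norm at least $cNr/\langle r\rangle$.

Let $U$ be supported in $\mathbb B_{R_0}$. If the norm of the mode exceeds $2R_0$, apply (D.4) with $\varrho$ equal to half that norm. Otherwise $Nr=O(1)$ for large $N$. In that case use (D.4) with $\varrho=0$ for $j\ge1$, and (D.2) for $j=0$.

In both cases, adding $U$ changes the $j$-th derivative of the field (D.3) by
$$O\big(N^{-1}\langle r\rangle^{-2}(Nr)^je^{-c(Nr)^2}\big)=O\big(N^{-1}\langle r\rangle^{-2}\big).$$
Together with Step 1, this proves (c).

*Step 4: Proof of (d).* Take $N=1$. By Step 1, the field for $V$ is $O(\langle r\rangle^{-2})$ with all derivatives. For bounded $\xi$ the mode is bounded, so (D.4) applies with $\varrho=R/2$ when $R$ is large. The two fields therefore differ by $o(1)\langle r\rangle^{-2}$ with all derivatives, uniformly in $\tilde V$. This proves (d). $\square$

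**Proof of Lemma C.2.** Let $C_1$ bound the Lipschitz constants in Lemma C.1(a), and take $\eta_0=1/(2C_1)$. Put $e_t=|Z_t-H_t^0(Z_0)|$.

If a chord $(x,y)$ passes through $Z_t$ at time $t$, then $|Z_t-H_t^0(x)|\le D(x)$. Hence
$$|x-Z_0|\le C_1\big(e_t+D(Z_0)+\eta|x-Z_0|\big),\qquad\text{so}\qquad|x-Z_0|\le2C_1\big(e_t+D(Z_0)\big).$$
It follows that
$$\big|(y-x)-(T_{V^0}(Z_0)-Z_0)\big|\le D(x)+(C_1+1)|x-Z_0|\le C\big(e_t+D(Z_0)\big).$$
By (F2), the same bound holds with $\dot Z_t$ in place of $y-x$, for almost every $t$. Since $e_0=0$, Gronwall's inequality completes the proof. $\square$
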